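\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\env}{\mathcal{E}}
\newcommand{\Dp}{D_{\mathrm{pub}}}
\allowdisplaybreaks

\begin{document}

\title{Private Information Retrieval from Decentralized Uncoded Caching Databases with Partially Hidden Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study one private retrieval of one of $K$ files from a data center and $N$ caches, each of which independently stores an uncoded fraction $\mu$ of the library. Wei, Arasli, Banawan and Ulukus found the optimal download cost when privacy must hold for each fixed placement, that is, when every database is told what all the caches store. We extend their theorem to the case where the locations of only a random fraction $\nu$ of the bits are public. Each cache also knows its own content, and the data center still knows the whole placement. For all parameters, we determine the optimal normalized cost, over all caching distributions and all one-round retrieval schemes, to within $\frac{2}{K+1}$. The result is exact for $K=2$, for $(N+1)\mu^N\ge 1-(1-\mu)^N$, and for $\nu=1$, where it is their theorem. For $N\ge2$ and every $\nu<1$, the cost is strictly below theirs. If the placement is entirely hidden, from the data center as well, the cost falls from at least $K(1-\mu)^N$ to less than $1+\frac{1}{N\mu}$, and we find its exact limit as $K\to\infty$ when $N=1$ or $N\mu\ge20$. The scheme draws its interference from the most widely cached bits. The converse distributes the entropy of each answer over the stored bits by means of an optimal polymatroid base.
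\end{abstract}

\section{Introduction}

In private information retrieval (PIR), a user obtains one of $K$ files from several non-colluding databases, and no single database may learn which one \cite{chor}. Sun and Jafar \cite{sj} proved that if $m$ databases each hold all the files, the least download per desired bit is $F(1/m)$, where
\begin{align}
F(r)=1+r+\dots+r^{K-1}.
\end{align}

When the databases are too small for the library, their contents must be designed too. Here PIR has borrowed the centralized \cite{mn1} and decentralized \cite{mn2} placements of coded caching. Attia, Kumar and Tandon \cite{akt} settled the centralized uncoded problem. Later papers gave other optimal placements \cite{woolsey}, allowed unequal storage sizes \cite{hetero}, and lowered the cost by coding the stored data \cite{hybrid,suntian,gzt}. In these PIR results, every database knows the whole storage design.

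The work closest to ours is that of Wei, Arasli, Banawan and Ulukus \cite{wabu}. There, $N$ caches draw uncoded contents independently from a common distribution, and the user queries them together with a data center that holds everything. For caches that store a fraction $\mu$ of the library, the optimal normalized cost found in \cite{wabu} is
\begin{align}\label{pub}
\Dp(\mu)=\sum_{t=0}^{N}\binom Nt\mu^t(1-\mu)^{N-t}F\left(\frac1{t+1}\right).
\end{align}
The converse of \cite{wabu} imposes privacy separately for each realization of the placement. This amounts to telling every cache what the other caches have drawn. Caches that draw independently and never communicate need not have this information, and we ask what becomes of \eqref{pub} without it.

A parallel question has been studied for a cache at the \emph{user}. Its content may be known to the databases \cite{tandon}, unknown \cite{kadhe,wbu1}, or partly known \cite{wbu2}, and their ignorance lowers the download. We take this idea from those papers. In our problem the user holds no data, and every bit obtained from a cache is counted and must itself be requested privately. Our model also differs from local PIR \cite{local}: we hide the full identity of the demand from every database.

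In this paper, a random fraction $\nu$ of the bits have public locations, so that \cite{wabu} is the case $\nu=1$. When the data center knows the whole placement, we find the optimal cost to within $\frac2{K+1}$ for all parameters, and exactly in several ranges. With two or more caches, \eqref{pub} is optimal only at $\nu=1$. When $\nu=0$ and the data center does not know the placement either, the cost stays bounded as $K$ grows, whereas \eqref{pub} grows linearly. For the achievability, we do not treat the subfiles separately. Desired bits held by few caches are added to undesired bits held by many, and a cache cannot tell the two apart. For the converse, we cannot condition on the contents of other caches as in \cite{akt,wabu}, since privacy no longer survives that conditioning. We instead assign to the bits weights that each database can compute from its own view.

\section{System Model}

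Throughout, $K\ge2$, $N\ge1$ and $0<\mu<1$. The files $W_1,\dots,W_K$ consist of $L$ independent uniform bits each. Let $\I$ be the set of all $KL$ positions and $\I_k$ the set of positions of $W_k$. We write $X_i$ for the bit at position $i$, and $X_B=(X_i)_{i\in B}$. The data center DB$_0$ stores all the bits.

In the caching phase, cache DB$_n$, $n\in[N]=\{1,\dots,N\}$, stores $X_{H_n}$. As in \cite{wabu}, the sets $\mathcal H=(H_1,\dots,H_N)$ are drawn independently from one distribution $P_H$, which we may design, on subsets of $\I$ of size at most $\mu KL$. The \emph{type} of position $i$ is $S_i=\{n\in[N]:i\in H_n\}$. With $T_i=|S_i|$, the bit has $T_i+1$ \emph{holders}, including the data center. If $p_i=\mathbb P(i\in H_1)$, then
\begin{align}\label{marg}
T_i\sim\mathrm{Bin}(N,p_i),\qquad \frac1{KL}\sum_{i\in\I}p_i\le\mu .
\end{align}

Each position is \emph{exposed} with probability $\nu\in[0,1]$, independently of everything else. The public record $Y=(Y_i)$ has $Y_i=S_i$ if $i$ is exposed, and $Y_i=*$ otherwise. The user knows $(Y,\mathcal H)$, and cache DB$_n$ knows $V_n=(Y,H_n)$. We treat two kinds of data center.
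\begin{itemize}
\item An \emph{informed} data center knows $V_0=(Y,\mathcal H)$. This is the case if it fills the caches itself.
\item An \emph{uninformed} data center has $V_0$ constant, and we then take $\nu=0$. This is the case if it broadcasts the library and each cache privately keeps a subset.
\end{itemize}

In the retrieval phase, the demand $\theta$ is uniform on $[K]$ and independent of $(Y,\mathcal H)$. The user sends one query $Q_n^{[\theta]}$ to each DB$_n$, formed from $(\theta,Y,\mathcal H)$ and private randomness. The demand and $\Omega=(Y,\mathcal H,Q_{0:N}^{[\theta]})$ are jointly independent of the files. The answer $A_n^{[\theta]}$ is any function of $Q_n^{[\theta]}$, $V_n$ and the bits stored at DB$_n$, with a length fixed by $(Q_n^{[\theta]},V_n)$. For every demand and every $n\in\{0,\dots,N\}$, we require reliability and privacy:
\begin{gather}
H(W_\theta\mid A_{0:N}^{[\theta]},\Omega)=o(L),\label{rel}\\
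(Q_n^{[\theta]},A_n^{[\theta]},V_n,W_{1:K})\sim(Q_n^{[1]},A_n^{[1]},V_n,W_{1:K}).\label{priv}
\end{gather}
For $\nu=1$, constraint \eqref{priv} is privacy for each fixed placement, and we recover the problem of \cite{wabu}.

Let $D$ be the expected total length of the answers. The optimal normalized cost is the infimum of $\limsup_{L\to\infty}D/L$ over sequences of caching distributions and retrieval schemes. We denote it by $D^*$ for an informed data center and by $D^\circ$ for an uninformed one.

\section{Main Results and Discussions}

For $T\sim\mathrm{Bin}(N,p)$ and $0\le y\le1$, define
\begin{align}\label{phi}
\phi_p(y)=\max_{\tau\in[N+1]}\frac{y-E[(T+1-\tau)^+]}{\tau}.
\end{align}
By Lemma~\ref{lphi} below, this is the smallest fraction of a file whose holder counts add up to $yL$, when each cache keeps each bit with probability $p$. Put
\begin{align}
c(p)=1-(1-p)^N,\qquad \rho(p)=\frac{\phi_p(c(p))}{c(p)},\qquad \sigma(p)=\phi_p(1),\qquad\alpha=1-\frac1K,
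\end{align}
with $\rho(0)=\frac12$. For a function $f$ on $[0,1]$, let $\env[f](\mu)$ be the infimum of $E[f(P)]$ over random variables $P\in[0,1]$ with $E[P]\le\mu$. This is the nonincreasing lower convex envelope of $f$. For continuous $f$, it is attained by a $P$ with at most two values.

\begin{theorem}\label{t1}
For decentralized uncoded caches and an informed data center, let
\begin{align}\label{G}
G(p)=\nu\Dp(p)+(1-\nu)\left[K(1-p)^N+c(p)F(\rho(p))\right].
\end{align}
For all $K$, $N$, $\mu$ and $\nu$,
\begin{align}\label{main}
\env[G](\mu)-\frac{2}{K+1}\le D^*\le\env[G](\mu)\le G(\mu).
\end{align}
Moreover:
\begin{enumerate}
\item[(a)] If $K=2$, then $D^*=\env[G](\mu)$.
\item[(b)] If $\nu=1$ or $(N+1)\mu^N\ge c(\mu)$, then $D^*=G(\mu)$ for every $K$.
\item[(c)] For fixed $N$, $\mu$ and $\nu$, we have $D^*-G(\mu)\to0$ as $K\to\infty$.
\item[(d)] If $N\ge2$ and $\nu<1$, then $G(\mu)<\Dp(\mu)$.
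\end{enumerate}
\end{theorem}

\begin{theorem}\label{t2}
For decentralized uncoded caches and an uninformed data center (so $\nu=0$), let $\bar\sigma(p)=\max\{\sigma(p),(1-p)^N\}$. For all $K$, $N$ and $\mu$,
\begin{align}\label{main2}
\frac{K}{1+(K-1)N\mu}\le\env\left[\frac1{1-\alpha\sigma}\right](\mu)\le D^\circ\le\env[F(\bar\sigma)](\mu)\le F\left(\frac1{1+N\mu}\right).
\end{align}
In particular, $D^\circ<1+\frac1{N\mu}$. Moreover:
\begin{enumerate}
\item[(a)] If $(N+1)\mu^N\ge1$, then $D^\circ=F(\frac1{N+1})$ for every $K$.
\item[(b)] If $N=1$ or $N\mu\ge20$, then $\lim_{K\to\infty}D^\circ=\env[\frac1{1-\sigma}](\mu)$.
\item[(c)] If $N\mu\ge2$ and $P_H$ is restricted to be uniform on the sets of size $\lfloor\mu KL\rfloor$, the optimal cost tends to $\frac1{1-\sigma(\mu)}$ as $K\to\infty$.
\end{enumerate}
\end{theorem}

Section~\ref{sach} proves the upper bounds, and Section~\ref{sconv} proves the lower bounds and the cases of equality. We begin with a small case.

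\subsection{Motivating Example: $K=2$ and $N=2$}

Take $\mu=\frac12$, $\nu=0$ and an informed data center. Formula \eqref{pub} gives $\frac{19}{12}$, while Theorem~\ref{t1} gives $D^*=\frac32$.

\subsubsection{Achievability Scheme}

Under uniform caching, each of the four types occupies about a quarter of each file. Consider a block of $12$ bits from each of the files $a$ and $b$. Number them privately and at random, so that bits $1$--$3$ have type $\{1,2\}$, bits $4$--$6$ type $\{1\}$, bits $7$--$9$ type $\{2\}$, and bits $10$--$12$ type $\emptyset$. To retrieve $a$, the user downloads the six uncached bits from DB$_0$, together with the following.
\begin{center}
\begin{tabular}{|c|c|c|}\hline
DB$_0$&DB$_1$&DB$_2$\\\hline
$a_1,\ b_1$&$a_4,\ b_2$&$a_7,\ b_3$\\
$a_2+b_2$&$a_5+b_1$&$a_8+b_1$\\
$a_3+b_3$&$a_6+b_3$&$a_9+b_2$\\\hline
\end{tabular}
\end{center}
This gives $12$ desired bits for $18$ downloads. The data center sees the same types in both files. Cache DB$_1$ is asked for bits of $a$ that DB$_2$ lacks and for bits of $b$ that DB$_2$ holds. Since it does not know $H_2$, both look like uniform samples of its own content.

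\subsubsection{Converse Proof}

We outline the argument here; it is the case $\tau_i=2$ of Lemma~\ref{lrec}. Given $a$, the chain rule splits the entropy of each answer into weights $w_{n,i}\in[0,1]$ on the bits of $b$. By privacy, their means do not depend on the demand. Because $b$ can be retrieved, each uncached bit has weight one at DB$_0$, and the total weight on the cached bits is at least their number.

When $a$ is retrieved, a cached bit contributes at least $\max_nw_{n,i}\ge\frac12(\sum_nw_{n,i}-\mathbf 1\{T_i=2\})$ to the interference. Up to $o(L)$, the interference is therefore at least
\begin{align}
\sum_{i\in\I_2}\left[(1-p_i)^2+\frac{c(p_i)-p_i^2}{2}\right]=\sum_{i\in\I_2}(1-p_i).
\end{align}
Exchanging the files and averaging gives $D^*\ge2-\mu=\frac32$.

\subsection{Further Examples and Numerical Results}

The table lists costs achieved with uniform caching, rounded to three decimals. The last two columns have $\nu=0$.
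\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
$(N,K,\mu)$&$\Dp(\mu)$ \cite{wabu}&informed, $G(\mu)$&uninformed, $F(\bar\sigma(\mu))$\\\hline
$(2,3,1/2)$&1.986&1.833&1.516\\
$(10,10,1/2)$&1.238&1.141&1.132\\
$(5,100,1/10)$&59.826&59.720&2.442\\\hline
\end{tabular}
\end{center}
In the second row, the best \emph{centralized} public uncoded placement costs $1.200$ \cite[Remark~3]{wabu}, and full replication costs $1.100$. The first row belongs to the running example of \cite{wabu}, whose cost is $\frac{17}{18}\mu^2-\frac52\mu+3$. For $\nu=0$ and $\mu\ge\frac12$, Theorem~\ref{t1}(b) replaces this by the exact value $\frac{14}9\mu^2-\frac{28}9\mu+3$. For a single cache, Theorem~\ref{t2}(b) gives $D^\circ\to\max\{2,1/\mu\}$.

\subsection{Remarks}

\begin{remark}
The gains come from what the databases do not know. As with unknown prefetching \cite{wbu1}, privacy is guaranteed for one retrieval per placement. Repeated queries to the same caches may reveal information about the placement.
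\end{remark}

\begin{remark}
Uniform caching is no longer always optimal. For an uninformed data center with $N=K=2$ and $\mu=\frac12$, it costs at least $\frac{11}8$ by Lemma~\ref{lrec}. Dividing the files into two segments, cached with probabilities $\frac13$ and $\frac1{\sqrt3}$, costs less than $1.369$.
\end{remark}

\begin{remark}
Our proof of \eqref{pub} for $\nu=1$ does not use \cite[Lemma~1]{wabu}, which bounds the expected number of bits with each holder count separately. That bound fails when $N\ge2$ and all caches store the same set, since no bit then has exactly two holders. We use the convexity of the whole sum instead.
\end{remark}

\section{Achievability Scheme}\label{sach}

We first choose the bits that will serve as interference. A \emph{profile} is a function $a:\{0,\dots,N\}\to[0,1]$. It selects a fraction $a(t)$ of the bits held by $t$ caches.

\begin{lemma}\label{lphi}
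The minimum of $E[a(T)]$ over profiles with $E[(T+1)a(T)]=y$ is $\phi_p(y)$. It is attained by a threshold profile, for which $a(t)=1$ if $t+1>\tau$ and $a(t)=0$ if $t+1<\tau$, for some $\tau\in[N+1]$.
\end{lemma}
\begin{proof}
For every $\tau$, we have $(t+1)a(t)\le\tau a(t)+(t+1-\tau)^+$, so $E[a(T)]\ge\phi_p(y)$. Equality holds for a threshold profile at its own $\tau$. A feasible one is obtained by raising $a(N),a(N-1),\dots$ in turn until the constraint is met.
\end{proof}

Fix a rational $p\in(0,1]$, and write $x_S=p^{|S|}(1-p)^{N-|S|}$ for $S\subseteq[N]$. Set $(c,r)=(c(p),\rho(p))$ in the informed case and $(c,r)=(1,\bar\sigma(p))$ in the uninformed case.

\begin{lemma}\label{lprof}
There is a rational profile with $E[(T+1)a(T)]=c$ and $E[a(T)]=rc$, such that $a(0)=0$ in the informed case and $a(0)x_\emptyset\le r^2$ in the uninformed case.
\end{lemma}
\begin{proof}
In the informed case, $E[(T+1)\mathbf 1\{T\ge1\}]\ge2c$, so the threshold profile has $a(0)=0$. In the uninformed case, a threshold profile with $a(0)>0$ has $\sigma(p)=1-Np\le x_\emptyset$. Hence the threshold profile also works if $\sigma(p)>x_\emptyset$.

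Suppose that $\sigma(p)\le x_\emptyset=r$, and put $q=1-x_\emptyset$. Over the profiles with $E[Ta(T)]=q$, the values of $m=E[a(T)\mathbf 1\{T\ge1\}]$ form an interval. The threshold profile has $E[Ta(T)]=1-\sigma(p)\ge q$, and scaling it down gives a value $m\le x_\emptyset$. The constant profile $q/(Np)$ gives $m=q^2/(Np)\ge qx_\emptyset$, because $q\ge Np(1-p)^{N-1}$. Thus some rational mixture of the two has $qx_\emptyset\le m\le x_\emptyset$. Reset its $a(0)$ so that $a(0)x_\emptyset=x_\emptyset-m\le x_\emptyset^2$. Then $E[a(T)]=x_\emptyset$ and $E[(T+1)a(T)]=q+x_\emptyset=1$.
\end{proof}

The first sentence of this proof applies to all $p>0$ and shows that $0<\rho(p)\le\frac12$. Also, the constant profile $\frac1{1+Np}$ and the bound $(1-p)^N\le e^{-Np}$ give
\begin{align}\label{sigup}
\bar\sigma(p)\le\frac1{1+Np}.
\end{align}

\paragraph{Query table.} Define
\begin{align}
a_S=a(|S|)x_S,\quad R=\sum_Sa_S=rc,\quad\beta=\sum_{S\ni n}a_S=\frac{c-R}N,\quad\pi_j=r^{K-j}(1-r)^{j-1}.
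\end{align}
We have $0<r<1$ and $\pi_j+\pi_{j+1}=\pi_j/r$. The binomial theorem gives
\begin{align}\label{sums}
\sum_{j=1}^{K-1}\binom{K-2}{j-1}\frac{\pi_j}r=1,\qquad\sum_{j=1}^K\binom{K-1}{j-1}\pi_j=1,\qquad\sum_{j=1}^K\binom Kj\pi_j=F(r).
\end{align}
Suppose for now that each file has $x_S\ell$ bits of each type $S$. All counts below are in units of $\ell$. They are rational, so they are integers when $\ell$ is a multiple of a fixed $\ell_0$. A \emph{$J$-sum} is the sum modulo $2$ of one bit from each file in $J\subseteq[K]$.

\begin{enumerate}
\item For each nonempty $J\not\ni\theta$, with $j=|J|$, and each $S$, form $a_S\pi_j/r$ $J$-sums from fresh bits of type $S$. By \eqref{sums}, this uses $a_S\le x_S$ bits of type $S$ from each undesired file.

\item Request each such sum from all of its $|S|+1$ holders. One holder returns it plain. Each of the others adds a fresh desired bit, chosen in Step 4. For each $J$, DB$_0$ returns plain all sums of type $\emptyset$ and a common fraction of those of every other type, so that its overall share is $r$. This is possible since $a_\emptyset\le rR$. The remaining sums of type $S$ are assigned equally to the caches in $S$ to be returned plain.

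\item Request also single desired bits: $R\pi_1$ from DB$_0$ and $\beta\pi_1$ from each cache.
\end{enumerate}
For $J\not\ni\theta$, DB$_0$ receives $R\pi_j/r$ sums. It returns $R\pi_j$ of them plain and adds a desired bit to $R\pi_{j+1}$. Each cache receives $\beta\pi_j/r$ sums. By symmetry it returns $(1-r)R\pi_j/(rN)=\beta\pi_j$ plain, and so adds a desired bit to $\beta\pi_{j+1}$. Hence, for \emph{every} nonempty $J$ and every demand, DB$_0$ returns $R\pi_{|J|}$ $J$-sums and each cache returns $\beta\pi_{|J|}$. By \eqref{sums}, there are $R$ slots for desired bits at DB$_0$ and $\beta$ at each cache.
\begin{enumerate}
\item[4.] In the informed case, $a_\emptyset=0$, so the common fraction in Step 2 is $r$. Fill each slot in a sum at DB$_0$ with a desired bit of the same type as the sum, and let $a_S\pi_1$ of its single bits have type $S$. Then DB$_0$ returns $a_S\pi_{|J|}$ $J$-sums of type $S$ for every nonempty $J$, and uses $a_S$ desired bits of that type. Download all uncached bits of all files from DB$_0$ as well.

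In the uninformed case, $R\ge x_\emptyset$. Fill the slots of DB$_0$ with all uncached desired bits and a common fraction of every other type.

In both cases, divide the remaining desired bits of type $S$ equally among the caches in $S$. Each cache receives $(c-R)/N=\beta$ bits, which fills its slots.
\end{enumerate}
Subtracting the plain sums recovers every desired bit without error. By \eqref{sums}, the download is $[K(1-c)+cF(r)]\ell$.

\paragraph{Random placement.} Let each cache store a uniform subset of size $\lfloor pKL\rfloor$. For each $S$, the exposed bits of type $S$ form $K$ publicly known subfiles, replicated at $|S|+1$ databases. We pad them with zeros and apply the scheme of \cite{sj} with fresh randomness, as in \cite{wabu}. The expected download for this part is $\nu L\Dp(p)+o(L)$.

For the unexposed bits, let $\ell$ be the largest multiple of $\ell_0$ such that each file has at least $x_S\ell$ of them of each type $S$. The weak law of large numbers gives $E[\ell]=(1-\nu)L-o(L)$. The user numbers the bits of each file and type in a uniformly random order, and applies the table to the first $x_S\ell$. The surplus bits of all files, $o(L)$ in expectation, are downloaded from DB$_0$. Each query lists its sums in a fixed order of $J$, and for an informed data center also in a fixed order of types.

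\paragraph{Privacy.} Condition on $Y$ and on the number of unexposed bits of each type in each file. These are independent of $\theta$. The queries for the exposed part then have a law that does not depend on $\theta$, and they are independent of the rest.

The placement is invariant under permutations of the unexposed positions of a file. Thus the map from the labels (type, number) to these positions is a uniform bijection, independently across files. A query amounts to one ordered list of distinct positions for each file, and the lengths and the layout of these lists do not depend on $\theta$. For a cache, the stored unexposed positions of a file form a uniform set of the given size, and the list is a uniform list of distinct elements of that set. For an uninformed data center, the list is a uniform list of distinct positions. For an informed data center, given $\mathcal H$, it is uniform among the lists of distinct positions with a prescribed sequence of types, and by Step 4 that sequence does not depend on $\theta$.

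In each case the law of $(Q_n^{[\theta]},V_n)$ does not depend on $\theta$. The files are independent of this pair, and together they determine the answer. This proves \eqref{priv}.

\paragraph{Download cost.} We have achieved $G(p)$ in the informed case and $F(\bar\sigma(p))$ in the uninformed case. For irrational $p$, we use the table of a nearby rational value, which makes the surplus an arbitrarily small fraction of $L$. For $p=0$, we download everything. Dividing each file into two segments, with independent placements and queries, achieves the two envelopes. With \eqref{sigup}, this proves the upper bounds in \eqref{main} and \eqref{main2}.

For Theorem~\ref{t1}(d), take $p=\mu$ and a profile that is zero at $0$ and constant elsewhere. Lemma~\ref{lphi} and Jensen's inequality give
\begin{align}
\rho(\mu)\le\frac1{E[T+1\mid T\ge1]}<E\left[\frac1{T+1}\,\Big|\,T\ge1\right],
\end{align}
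where the inequality is strict because $N\ge2$. Since $F$ is convex and strictly increasing, the bracket in \eqref{G} is smaller than $\Dp(\mu)$.

\section{Converse Proof}\label{sconv}

Fix any $P_H$ and any retrieval scheme. In this section, entropies are taken over the files for a fixed value of $(\theta,\Omega)$, and $E$ averages over that value. Write $A=A_{0:N}^{[\theta]}$ and $\delta=H(W_\theta|A)$, so that $E[\delta]=o(L)$ under each demand. Let $C=\bigcup_nH_n$ in the informed case and $C=\I$ in the uninformed case. For $B\subseteq\I$, define
\begin{align}
g_n(B)=H(A_n|X_{C\setminus B})-H(A_n|X_C),\qquad g(B)=H(A|X_{C\setminus B})-H(A|X_C).
\end{align}
For a cache, $g_n(B)=H(A_n|X_{H_n\setminus B})$, and the data center knows $C$. Thus $g_n$ is determined by $(Q_n^{[\theta]},V_n)$, and privacy gives
\begin{align}\label{ind}
(Y,g_n)\text{ is independent of }\theta,\qquad n=0,\dots,N.
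\end{align}
A \emph{polymatroid} is a nondecreasing submodular set function that vanishes on $\emptyset$.

\begin{lemma}\label{lset}
The functions $g_n$ and $g$ are polymatroids, and $g-g_n$ is nondecreasing. Adding a position $i$ increases $g_n$ by at most one, and by zero if DB$_n$ does not hold $i$. For every $B$,
\begin{align}\label{cut}
\sum_ng_n(B)\ge g(B\setminus\I_\theta)+|B\cap C\cap\I_\theta|-\delta.
\end{align}
Finally, with $\Phi=E[\sum_ng_n(\I)]$,
\begin{align}\label{DPhi}
D\ge E|\I\setminus C|+\Phi-o(L).
\end{align}
\end{lemma}
\begin{proof}
Positions outside $C$ have no effect. For $i\in C\setminus B$,
\begin{align}
g(B\cup\{i\})-g(B)=1-H(X_i|A,X_{C\setminus(B\cup\{i\})}),
\end{align}
and the same holds for $g_n$ with $A_n$ in place of $A$. This increment lies in $[0,1]$. It cannot increase when $B$ grows or when $A$ is replaced by $A_n$, and it vanishes if the answer does not depend on $X_i$. This proves the first two sentences.

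The bits $X_C$ determine the answers of the caches, so $H(A|X_C)=\sum_nH(A_n|X_C)$. Subadditivity then gives $g\le\sum_ng_n$. Since the bits are independent,
\begin{align}
g(B)-g(B\setminus\I_\theta)=I(A;X_{B\cap C\cap\I_\theta}|X_{C\setminus B})\ge|B\cap C\cap\I_\theta|-\delta,
\end{align}
which proves \eqref{cut}.

Lastly, $D\ge E[\sum_nH(A_n)]=\Phi+E[H(A_0|X_C)]$, and
\begin{align}
H(A_0|X_C)\ge|\I\setminus C|-\sum_kH(W_k|A_0,X_C).
\end{align}
The $k$th term of the sum is determined by $(Q_0^{[\theta]},V_0)$, so its mean can be computed under the demand $k$. There it is at most $\delta$, because $(A_0,X_C)$ determines $A$.
\end{proof}

We bound $\Phi$ in two ways. Both use thresholds $\tau_i\in[N+1]$, where $\tau_i$ may depend on $i$ and $Y_i$. Put
\begin{align}
c_i=\mathbb P(i\in C\mid Y_i),\qquad e_i=E[(T_i+1-\tau_i)^+\mid Y_i].
\end{align}
If $z_0,\dots,z_N\in[0,b]$ vanish outside the holders of $i$, then $\sum_nz_n\le(T_i+1)\max_nz_n$. Therefore
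\begin{align}\label{max}
\max_nz_n\ge\frac1{\tau_i}\left(\sum_nz_n-b\,(T_i+1-\tau_i)^+\right).
\end{align}

\subsection{A Bound for Many Files}

The next lemma is a version of Fujishige's lexicographically optimal base \cite{fujishige}, combined with a monotonicity argument of the kind used by Topkis \cite{topkis}. We include a proof. Write $u(B)=\sum_{i\in B}u_i$, and let $\mathcal P(f)=\{u\ge0:u(B)\le f(B)\text{ for all }B\}$.

\begin{lemma}\label{lbase}
Let $s_i:[0,\infty)\to(0,\infty)$, $i\in\I$, be continuous and strictly decreasing. Each polymatroid $f$ has a unique vector $u\in\mathcal P(f)$ such that $u(B)=f(B)$ for every set of the form $B=\{i:s_i(u_i)\ge\xi\}$, $\xi>0$. If $u'$ is the vector of a polymatroid $f'$ and $f-f'$ is nondecreasing, then $u\ge u'$ coordinatewise.
\end{lemma}
\begin{proof}
Let $u$ maximize $\sum_i\int_0^{u_i}s_i$ over $\mathcal P(f)$, and put $v_i=s_i(u_i)$. By first-order optimality, $u$ maximizes the linear function with coefficients $v$ over $\mathcal P(f)$. By Edmonds' greedy theorem \cite{edmonds}, that maximum equals $\int_0^\infty f(\{i:v_i\ge\xi\})\,d\xi$. The value at $u$ is $\int_0^\infty u(\{i:v_i\ge\xi\})\,d\xi$. Each level set occurs on an interval of positive length, so $u$ and $f$ agree on all level sets.

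Now let $u$ and $u'$ be any such vectors for $f$ and $f'$, and suppose that $u_j<u_j'$. Let $B$ and $B'$ be their level sets at $\xi=s_j(u_j)$. Then $j\in B\setminus B'$, and $u_i<u_i'$ throughout $B\setminus B'$. However,
\begin{align}
u(B\setminus B')&\ge f(B)-f(B\cap B')\ge f'(B)-f'(B\cap B')\notag\\
&\ge f'(B\cup B')-f'(B')\ge u'(B\setminus B'),
\end{align}
a contradiction. Taking $f'=f$ gives uniqueness.
\end{proof}

\begin{lemma}\label{lmany}
Suppose that $r_i$ is a function of $i$ and $Y_i$ with $c_ir_i=(c_i-e_i)/\tau_i$ and $0\le r_i\le1/\tau_i$. Then
\begin{align}
\Phi\ge\frac1K\sum_{i\in\I}E\left[\frac{c_i}{1-\alpha r_i}\right]-o(L).
\end{align}
\end{lemma}
\begin{proof}
Define
\begin{align}
d_i=\frac1{1-\alpha r_i},\quad\gamma_i=1-\frac\alpha{\tau_i},\quad\kappa_i=2d_i-\gamma_id_i^2,\quad s_i(u)=\min\left\{\kappa_i,\frac{d_i^2}u\right\},
\end{align}
with $s_i(0)=\kappa_i$. Since $0<\gamma_id_i\le1$ and $d_i\le K$, we have $0<\kappa_i\le2K$. The function $us_i(u)$ is nondecreasing and at most $d_i^2$. Also,
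\begin{align}\label{scalar}
\gamma_ius_i(u)+\kappa_i-s_i(u)\le u,\qquad u\ge0.
\end{align}
Indeed, where $s_i(u)=\kappa_i$, this follows from $\gamma_i\kappa_i=1-(1-\gamma_id_i)^2\le1$. Elsewhere it reads $2d_i-d_i^2/u\le u$.

Apply Lemma~\ref{lbase} with the strictly decreasing functions $\tilde s_i(u)=s_i(u)+e^{-u}/L$. Let $u_n$ be the vector of $Kg_n$. It vanishes on positions that DB$_n$ does not hold, and $(Y,u_n)$ is independent of $\theta$ by \eqref{ind}. Put $\bar u_i=\max_nu_{n,i}$. The vector of $Kg$ dominates every $u_n$, so $\bar u\in\mathcal P(Kg)$.

For $\xi>0$, let $B_n=\{i:\tilde s_i(u_{n,i})\ge\xi\}$ and $B=\bigcap_nB_n=\{i:\tilde s_i(\bar u_i)\ge\xi\}$. By \eqref{cut},
\begin{align}
\sum_nu_n(B_n)=K\sum_ng_n(B_n)\ge K\sum_ng_n(B)\ge\bar u(B\setminus\I_\theta)+K|B\cap C\cap\I_\theta|-K\delta.
\end{align}
Integrate over $0<\xi\le2K+1$, and then replace $\tilde s_i$ by $s_i$. The replacement lowers the left side by at most $K(N+1)$ and does not raise the right side. Hence
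\begin{align}\label{int}
\sum_{i,n}u_{n,i}s_i(u_{n,i})\ge\sum_{i\notin\I_\theta}\bar u_is_i(\bar u_i)+K\sum_{i\in\I_\theta}\mathbf 1\{i\in C\}s_i(\bar u_i)-\varepsilon,
\end{align}
where $\varepsilon=K(2K+1)\delta+K(N+1)$ has mean $o(L)$.

The law of $\bar u$ may depend on $\theta$, so we pass to terms that involve one database at a time. By \eqref{max} and $s_i\le\kappa_i$,
\begin{align}
\bar u_is_i(\bar u_i)&\ge\frac1{\tau_i}\sum_nu_{n,i}s_i(u_{n,i})-\frac{d_i^2}{\tau_i}(T_i+1-\tau_i)^+,\\
\mathbf 1\{i\in C\}s_i(\bar u_i)&\ge\kappa_i\mathbf 1\{i\in C\}-\sum_n\big(\kappa_i-s_i(u_{n,i})\big).
\end{align}
Each term on the right is independent of $\theta$, and $\mathbb P(i\in\I_\theta)=1/K$. Substituting into \eqref{int} and taking expectations gives
\begin{align}
E\sum_{i,n}\big[\gamma_iu_{n,i}s_i(u_{n,i})+\kappa_i-s_i(u_{n,i})\big]\ge\sum_iE\left[\kappa_ic_i-\frac{\alpha d_i^2e_i}{\tau_i}\right]-o(L).
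\end{align}
By \eqref{scalar}, the left side is at most $E[\sum_nu_n(\I)]\le K\Phi$. The bracket on the right equals $2c_id_i-c_id_i^2(1-\alpha r_i)=c_id_i$.
\end{proof}

\subsection{A Recursive Bound}

The exact results for finite $K$ use the induction over files of \cite{sj}, carried out with a separate weight for each bit. Correction terms of a similar form appear in \cite[Theorem~2]{wbu1}.

\begin{lemma}\label{lrec}
For every choice of thresholds,
\begin{align}
\Phi\ge\frac1K\sum_{i\in\I}E\left[c_iF\left(\frac1{\tau_i}\right)-e_i\sum_{l=1}^{K-1}\frac{K-l}{\tau_i^l}\right]-o(L).
\end{align}
\end{lemma}
\begin{proof}
Order the positions by nondecreasing $\tau_i$, breaking ties by a fixed rule. This order depends only on $Y$. For $0\le j\le K$, let $\J_j=\bigcup_{k>j}\I_k$. For $i\in\J_j$, let $w_{n,i}^j\in[0,1]$ be the increase in $g_n$ when $i$ is added to its predecessors in $\J_j$. By \eqref{ind}, the quantity
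\begin{align}
\Phi_j=E\sum_{i\in\J_j}\tau_i^{-j}\sum_nw_{n,i}^j
\end{align}
is the same under every demand. Also, $\Phi_0=\Phi$ and $\Phi_K=0$.

Take the demand $j+1$, and let $B$ be an initial segment of the order. Apply \eqref{cut} to $B\cap\J_j$, and use the fact that the increments of $g$ dominate those of each $g_n$. This gives
\begin{align}
\sum_{i\in B\cap\J_j}\sum_nw_{n,i}^j\ge|B\cap C\cap\I_{j+1}|+\sum_{i\in B\cap\J_{j+1}}\max_nw_{n,i}^{j+1}-\delta.
\end{align}
Choose $B=\{i:\tau_i^{-j}\ge\xi\}$ and integrate over $0<\xi\le1$. By \eqref{max} with $b=1$,
\begin{align}
\Phi_j\ge\Phi_{j+1}+\sum_{i\in\I_{j+1}}E[c_i\tau_i^{-j}]-\sum_{i\in\J_{j+1}}E[e_i\tau_i^{-j-1}]-o(L).
\end{align}
Sum over $j=0,\dots,K-1$. A bit of the $k$th file contributes $E[c_i\tau_i^{1-k}-e_i\sum_{l=1}^{k-1}\tau_i^{-l}]$. Averaging the resulting bound over the $K$ cyclic orders of the files proves the lemma.
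\end{proof}

\subsection{The Informed Data Center}

For an exposed position, take $\tau_i=T_i+1$ and $r_i=1/\tau_i$, so that $e_i=0$. Given $Y_i=*$, we still have $T_i\sim\mathrm{Bin}(N,p_i)$. For such a position, take $r_i=\rho(p_i)$ and let $\tau_i$ attain the maximum in $\phi_{p_i}(c(p_i))$, with $\tau_i=2$ if $p_i=0$. These choices satisfy the hypotheses of Lemma~\ref{lmany}, and
\begin{align}\label{perbit}
E[K(1-c_i)+c_iF(r_i)]=G(p_i).
\end{align}
Whenever $c_i>0$, we have $r_i\le\frac12$, and so
\begin{align}
F(r_i)-\frac1{1-\alpha r_i}\le\frac{r_i}{K(1-r_i)(1-\alpha r_i)}\le\frac2{K+1}.
\end{align}
Combining \eqref{DPhi}, Lemma~\ref{lmany}, \eqref{perbit} and \eqref{marg}, we obtain
\begin{align}
\frac DL\ge\frac1{KL}\sum_iG(p_i)-\frac2{K+1}-o(1)\ge\env[G](\mu)-\frac2{K+1}-o(1).
\end{align}
This proves \eqref{main}. For $K=2$, the bracket in Lemma~\ref{lrec} equals $c_i(1+r_i)=c_iF(r_i)$. The same computation then has no gap, which proves (a).

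For (b), use Lemma~\ref{lrec} with $\tau_i=N+1$ at the unexposed positions instead. All $e_i$ vanish, and $D/L\ge\frac1{KL}\sum_iG_0(p_i)-o(1)$, where
\begin{align}
G_0(p)=\nu\Dp(p)+(1-\nu)\left[K(1-p)^N+c(p)F\left(\frac1{N+1}\right)\right].
\end{align}
The sequence $F(\frac1{t+1})$ is convex and decreasing in $t$, so its Bernstein polynomial $\Dp$ is convex and decreasing. The bracket is too, because $F(\frac1{N+1})<K$. Hence $D^*\ge G_0(\mu)$. If $\nu=1$, then $G_0=G$. If $(N+1)\mu^N\ge c(\mu)$, the threshold profile is supported on $t=N$, so $\rho(\mu)=\frac1{N+1}$ and $G_0(\mu)=G(\mu)$.

For (c), it suffices to show that $G(\mu)-\env[G](\mu)\to0$. If $N=1$, then $G$ is affine and decreasing, and the difference is zero. For $N\ge2$, write $G(p)=K(1-p)^N+h_K(p)$. The functions $h_K$ are continuous, lie in $[0,2]$, and converge uniformly as $K\to\infty$. A minimizer $P_K$ for $\env[G](\mu)$ satisfies $E[(1-P_K)^N]\le(1-\mu)^N+2/K$. By strict convexity, every weak limit point of $(P_K)$ is the constant $\mu$. Therefore
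\begin{align}
0\le G(\mu)-\env[G](\mu)\le h_K(\mu)-E[h_K(P_K)]\to0,
\end{align}
and Theorem~\ref{t1} is proved.

\subsection{The Uninformed Data Center}

Now $c_i=1$. Take $r_i=\sigma(p_i)$, and let $\tau_i$ attain the maximum in $\phi_{p_i}(1)$. By \eqref{DPhi} and Lemma~\ref{lmany},
\begin{align}\label{unin}
\frac DL\ge\frac1{KL}\sum_i\frac1{1-\alpha\sigma(p_i)}-o(1).
\end{align}
This is the second inequality in \eqref{main2}. The first follows from $\sigma(p)\ge1-Np$ and Jensen's inequality.

For (a), Lemma~\ref{lrec} with $\tau_i=N+1$ gives $D^\circ\ge F(\frac1{N+1})$. If $(N+1)\mu^N\ge1$, then $\sigma(\mu)=\frac1{N+1}$ and $\mu\ge\frac12$. Thus $(1-\mu)^N\le\frac1{N+1}$, and the upper bound matches.

For (b) and (c), we first show that
\begin{align}\label{agree}
\bar\sigma(p)=\sigma(p)\quad\text{if }N=1\text{ or }Np\ge2.
\end{align}
For $N=1$, this is the bound $\sigma(p)\ge1-p$. Otherwise, put $z=Np\ge2$ and let $a$ be the threshold profile for $y=1$. Since $T$ has variance at most $z$ and $a^2\le a$, the Cauchy--Schwarz inequality gives
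\begin{align}
1=E[(T+1)a(T)]\le(1+z)\sigma(p)+\sqrt{z\sigma(p)}.
\end{align}
If $\sigma(p)\le e^{-z}$, the right side is at most $3e^{-2}+\sqrt2e^{-1}<1$. Hence $\sigma(p)>e^{-z}\ge(1-p)^N$, proving \eqref{agree}. Part (c) follows from \eqref{unin}, \eqref{agree} and the scheme with $p=\mu$.

For (b), let $f_K=1/(1-\alpha\sigma)$. These continuous functions increase with $K$ to $f=1/(1-\sigma)$, where $f(0)=\infty$. Let $P$ be a weak limit point of minimizers for $\env[f_K](\mu)$. For each fixed $K_0$, we have $E[f_{K_0}(P)]\le\lim_K\env[f_K](\mu)\le\env[f](\mu)$. Since $E[P]\le\mu$, monotone convergence gives
\begin{align}
\lim_{K\to\infty}\env[f_K](\mu)=E[f(P)]=\env[f](\mu).
\end{align}
It remains to show that $\bar\sigma(P)=\sigma(P)$ almost surely, for then the upper bound in \eqref{main2} is at most $E[f(P)]$. By \eqref{agree}, we need only show that $NP\ge2$ almost surely when $N\mu\ge20$.

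Let $\lambda$ be a supporting line of $\env[f]$ at $\mu$. It is nonincreasing, $\lambda\le f$, and $\lambda(\mu)>1$. Since $E[\lambda(P)]\ge\lambda(\mu)=E[f(P)]$, we have $\lambda(P)=f(P)$ almost surely. Suppose that $\lambda(p)=f(p)$ for some $p<2/N$. For this $p$,
\begin{align}
E[(T-3)^+]\le\frac14E\binom T3\le\frac{(Np)^3}{24}\le\frac13 .
\end{align}
Taking $\tau=4$ in \eqref{phi} gives $\sigma(p)\ge\frac16$, so $\lambda(0)\ge f(p)\ge\frac65$. It follows that $\lambda(\mu/2)>\frac{11}{10}$. But \eqref{sigup} gives $f(\mu/2)\le1+\frac2{N\mu}\le\frac{11}{10}$, a contradiction. This completes the proof of Theorem~\ref{t2}.

\section{Conclusion}

The cost of one private retrieval from decentralized uncoded caches depends on how much of the placement is public. With an informed data center, we determined it to within $\frac2{K+1}$ for every exposed fraction, and exactly for two files, for large caches, and for a public placement. The last case is the theorem of \cite{wabu}, and with at least two caches every smaller exposed fraction gives a strictly lower cost. With an uninformed data center, the cost is bounded independently of $K$. We have not determined the exact cost for general finite $K$, nor the exact large-$K$ limit over all caching distributions for an uninformed data center throughout the range $N\ge2$, $N\mu<20$.

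\end{document}
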